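\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Xo}{\mathcal{X}_0}
\newcommand{\Xt}{\widetilde{\mathcal{X}}_0}

\begin{document}
\title[A short proof of uniform inference]{A short proof of uniform inference in additively separable triangular models with a nonseparable first stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sunada (2026) proposes two closed-form estimators of the outcome function in a triangular model, and shows that they are asymptotically normal and that their bootstrap confidence band has asymptotically exact coverage. We give a short proof of both results. The estimator is expanded once and its linear term is kept whole, so that one argument serves the sample and the resample. No entropy bound, Donsker theorem or coupling is used, and one term drops out of the bound on the coverage error. We also make explicit a regularity condition and an exceptional probability that the original leaves implicit, and show that neither can be omitted.
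\end{abstract}

\maketitle

\section{Introduction}

We consider inference on the function $g$ in the triangular system
\begin{align}
Y&=g(X)+\varepsilon,\label{eq:model}\\
X&=h(Z,\eta).\nonumber
\end{align}
All variables are scalar, $g$ and $h$ are unknown, and the instrument $Z$ is independent of $(\varepsilon,\eta)$.

\citet{Sun26} expresses $g'$ through conditional distribution functions and estimates $g$ by integrating a kernel plug-in. His main result, Theorem 3.8, is that a bootstrap sup-$t$ band covers $g$ with asymptotic probability $1-\alpha$, with a bound on the error. It builds on the pointwise limit in his Theorem 3.5. The proof, which is the only one we know of, runs through nine lemmas. It computes a twelve-term influence function, shows that those terms form a Donsker class, and discards them in favor of two boundary terms. It then verifies entropy conditions for the boundary terms in order to apply the couplings of \citet{CCK16}.

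We prove both theorems from the model, for both of his estimators, with three simplifications. First, we do not take the linear term apart. The bootstrap reproduces it as it stands, so the band needs only its size, its variance and a crude Lipschitz constant. These follow from one integration by parts in which only two coefficients are ever computed. Second, a single exponential inequality holds for the sample and, unconditionally, for the resample. The expansion is deterministic on the resulting event, so the bootstrap needs no expansion of its own. Third, on a polynomial grid the statistic is a maximum of bounded averages, which Lindeberg's replacement argument handles directly. The only result we import beyond textbook facts is Nazarov's inequality for Gaussian vectors, stated in (\ref{eq:nazarov}). It takes the place of the Gaussian anti-concentration inequality that the original proof also uses.

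The ingredients have clear precedents. The identifying formula, and the observation that the endpoints of the integral determine the variance, are from \citet{Sun26}. The control variable is that of \citet{IN09}, and \citet{Che03} has a related formula. The two ways of averaging and their first-order equivalence come from \citet{CKK15}, with the smoothing of \citet{Hor98}. Linearizing a functional of kernel estimators at the bandwidth actually used is the delta method of \citet{New94}.

The probabilistic tools are also known. Our exponential inequality is Bernstein's argument combined with the familiar comparison of multinomial and Poisson weights. Lindeberg's method with a smoothed maximum goes back to \citet{Cha05}. The stability of the smoothing weights and the exponent $1/8$ are from \citet{CCK13}, and \citet{DZ20} develop the method for the empirical bootstrap. Lemma \ref{lem:lindeberg} is an easy case of these results, which we prove in full; \citet{CCKK22} have sharper ones. Reducing a supremum to a grid, and deriving coverage from anti-concentration, follow \citet{CCK14a,CCK14b}.

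Section \ref{sec:id} states the identifying formula, and Section \ref{sec:est} the estimators and the two theorems. Appendices \ref{app:id} to \ref{app:band} contain the proofs. Appendix \ref{app:ex}, which the proofs do not use, justifies the two places where our statements spell out more than the original ones.

\section{Identification}\label{sec:id}

Write $\mathcal Y,\mathcal X,\mathcal Z$ for the supports of $Y,X,Z$, and mark interiors by a circle. Let $\phi$, $f$, $f_X$ and $p$ be the densities of $W=(Y,X,Z)$, of $(X,Z)$, of $X$ and of $Z$. Put
\[
\Phi(y,x,z)=\int_{-\infty}^y\phi(s,x,z)\dd s,\qquad \Psi(x,z)=\int_{-\infty}^x f(s,z)\dd s.
\]
Then $F=\Phi/f$ is the distribution function of $Y$ given $(X,Z)$, and $V=\Psi/p$ is that of $X$ given $Z$. Subscripts $y,x,z$ on $F,V,\Phi,\Psi,f,p$ denote partial derivatives.

\begin{assumption}\label{as:model}
(i) The laws of $Z$, of $X$ given $Z$, and of $Y$ given $(X,Z)$ have densities, and $\mathcal X$ is an interval. (ii) $g$ has a continuous derivative, $0\in\mathcal X^\circ$, and $g(0)=0$. (iii) $Z$ is independent of $(\varepsilon,\eta)$, and every $h(z,\cdot)$ is strictly increasing.
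\end{assumption}

This collects Assumptions 2.1 to 2.3 of \citet{Sun26}. We will not need his Assumptions 2.4 and 2.5.

\begin{prop}[\citealp{Sun26}]\label{prop:id}
Let Assumption \ref{as:model} hold. Suppose that near $(y,x,z)$ the functions $F$ and $V$ are continuously differentiable, $f>0$ and $V_z\ne0$. Then at that point
\[
g'(x)F_y=\frac{V_x}{V_z}F_z-F_x.
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:id}.
\end{proof}

Collect the five basic functions, and six of their derivatives, in
\[
\theta^0=(\phi,\Phi,f,\Psi,p),\qquad \theta=(\theta^0,\Phi_x,f_x,\Phi_z,f_z,\Psi_z,p_z).
\]
Where $F_y>0$, the quotient rule turns the proposition into
\begin{equation}\label{eq:H}
g'(x)=H(\theta(y,x,z)),\qquad
H(\theta):=\frac1\phi\left\{\frac{f\Phi_z-\Phi f_z}{\Psi_z-\Psi p_z/p}-\Phi_x+\frac{\Phi}{f}f_x\right\}.
\end{equation}
The proofs use two facts about $H$. It is a rational function, and its partial derivatives in $\Phi_x$ and $f_x$ are $-1/\phi$ and $F/\phi$.

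\section{Estimation and bootstrap inference}\label{sec:est}

\subsection{Estimation}

Let $W_1,\dots,W_n$ be a random sample with law $P$ and empirical measure $P_n$. Take a kernel $K$ and bandwidths $h_y,h_x,h_z$, and write $K_h(s)=K(s/h)/h$. For $t=(y,x,z)$ let
\[
k^0_t(W)=K_{h_z}(Z-z)\Big(K_{h_y}(Y-y)K_{h_x}(X-x),\ \one\{Y\le y\}K_{h_x}(X-x),\ K_{h_x}(X-x),\ \one\{X\le x\},\ 1\Big).
\]
Form $k_t$ from $k^0_t$ by appending the same six derivatives that $\theta$ appends to $\theta^0$. The kernel estimator of $\theta(t)$ is $P_nk_t$, and
\[
\widehat S(y,x,z)=\int_0^xH\big(P_nk_{(y,u,z)}\big)\dd u
\]
estimates $g(x)$ at each $(y,z)$. This is the plug-in of \citet{Sun26}, who likewise estimates $F_y$ by $\hat\phi/\hat f$ and $V_x$ by $\hat f/\hat p$. Given a weight $\mu$, his estimators are
\begin{align*}
\hat g_{\mathrm{LS}}(x)&=\iint\mu(y,z)\widehat S(y,x,z)\dd y\dd z,\\
\hat g_{\mathrm{LAD}}(x)&\in\arg\min_q\iint\mu(y,z)\,\varrho\big(\widehat S(y,x,z)-q\big)\dd y\dd z,
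\qquad \varrho(s)=s\{2\Lambda(s/b)-1\}.
\end{align*}
We write $\hat g$ for either one. On samples where it is undefined it may be given any value.

\begin{assumption}\label{as:kernel}
(i) For some $m\ge2$, $\int K=1$ and $\int s^jK(s)\dd s=0$ for $1\le j<m$. Both $K$ and $K'$ are Lipschitz and $O(|s|^{-\nu})$ for some $\nu>m+1$. (ii) $\Lambda$ is a strictly increasing distribution function with median zero, three bounded continuous derivatives and $\Lambda'(0)>0$. The number $b>0$ is fixed.
\end{assumption}

Fix a compact $\Xo\subset\mathcal X^\circ\setminus\{0\}$, and let $\Xt$ be the convex hull of $\Xo\cup\{0\}$. Let $\mathcal Y_\mu\times\mathcal Z_\mu$ be the support of $\mu$, and put $T=\mathcal Y_\mu\times\Xt\times\mathcal Z_\mu$.

\begin{assumption}\label{as:density}
(i) $\phi$ and its derivatives up to order $m$ exist and are bounded. For some open $\mathcal U\supset\Xt$ and $\mathcal W\supset\mathcal Z_\mu$, $\int\sup_{\mathcal U\times\mathcal W}|\partial_x^i\partial_z^j\phi|\dd y<\infty$ whenever $i+j\le m$.
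(ii) $\mu$ has $m$ continuous derivatives, integrates to one, and has compact support inside $\mathcal Y^\circ\times\mathcal Z^\circ$.
(iii) $F$ and $V$ are continuously differentiable near $T$, and $f$, $p$, $F_y$ and $|V_z|$ are bounded away from zero on $T$.
(iv) The marginals share the regularity in (i): $f_X$, $\partial_z^j\Psi$ and $\partial_z^jp$, $0\le j\le m$, are bounded on $\mathcal U\times\mathcal W$.
\end{assumption}

Parts (i) to (iii) are Sunada's Assumption 3.3. He does not list part (iv), but he uses it. The proof of his Lemma B.1 takes the bias of $\hat\Psi$ and $\hat p$ to be $O(h_z^m)$, and the proof of his Lemma B.5 uses $\|f_X\|_\infty$. His assumption has to be read as including some such condition, because without (iv) his Theorem 3.5 is false (Appendix \ref{app:ex}).

Let $\bar h=\max\{h_y,h_x,h_z\}$ and
\[
R_n=\frac{\log n}{n}\left(\frac1{h_yh_xh_z}+\frac1{h_x^3h_z}+\frac1{h_xh_z^3}\right),
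\qquad e_n=\sqrt{nh_x}\,(R_n+\bar h^m).
\]

\begin{assumption}\label{as:rate}
Each bandwidth is a constant times a negative power of $n$, and $e_n\to0$.
\end{assumption}

Written out term by term, this is Sunada's Assumption 3.4 together with his undersmoothing condition. For $a\in\Xt$ define
\begin{align*}
c_a(Y,z)&=\int\mu(y,z)\frac{F(y|a,z)-\one\{Y\le y\}}{\phi(y,a,z)}\dd y,\\
\sigma^2(a)&=\int K(s)^2\dd s\iint c_a(y,z)^2\phi(y,a,z)\dd y\dd z,
\end{align*}
and let $\bar\sigma^2(x)=\sigma^2(x)+\sigma^2(0)$.

\begin{thm}[\citealp{Sun26}, Theorem 3.5]\label{thm:point}
Let Assumptions \ref{as:model} and \ref{as:kernel}--\ref{as:rate} hold, and let $\sigma^2(0)>0$. For either estimator and every $x\in\Xo$,
\[
\sqrt{nh_x}\,\{\hat g(x)-g(x)\}\rightsquigarrow\mathcal N(0,\bar\sigma^2(x)).
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:point}.
\end{proof}

\subsection{Bootstrap inference}

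Let $P_n^*$ be the empirical measure of $n$ independent draws $W_i^*$ from $P_n$, and let $\hat g^*$ be $\hat g$ computed from $P_n^*$. We write $\Pr$ for the joint law of the sample and the resample, and $P^*$, $\E^*$ for probability and expectation given the sample. For positive studentizers $\hat s_n$ and $\hat s_n^*$ put
\[
D_n=\sup_{x\in\Xo}\frac{\sqrt{nh_x}\,|\hat g(x)-g(x)|}{\hat s_n(x)},\qquad
D_n^*=\sup_{x\in\Xo}\frac{\sqrt{nh_x}\,|\hat g^*(x)-\hat g(x)|}{\hat s_n^*(x)}.
\]
Fix $\alpha\in(0,1)$ and let $\hat c_n=\inf\{c\ge0:P^*(D_n^*\le c)\ge1-\alpha\}$. The band $\mathcal C_n(x)$ is the closed interval with endpoints $\hat g(x)\pm\hat c_n\hat s_n(x)/\sqrt{nh_x}$.

\begin{assumption}\label{as:band}
$\sup_{\Xo}|\hat s_n/\bar\sigma-1|=o_p(1/\log n)$, and the same holds for $\hat s_n^*$ under $P^*$, in probability.
\end{assumption}

Equivalently, there are deterministic $\Delta_n,\Delta_n^*=o(1/\log n)$ and $\pi_n\to0$ with
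\begin{equation}\label{eq:stud}
\Pr\Big(\sup_{\Xo}\Big|\frac{\hat s_n}{\bar\sigma}-1\Big|>\Delta_n\Big)\le\pi_n,\qquad
\Pr\Big\{P^*\Big(\sup_{\Xo}\Big|\frac{\hat s^*_n}{\bar\sigma}-1\Big|>\Delta^*_n\Big)>\pi_n\Big\}\le\pi_n.
\end{equation}

\begin{thm}[cf.\ \citealp{Sun26}, Theorem 3.8]\label{thm:band}
Under the conditions of Theorem \ref{thm:point} and Assumption \ref{as:band}, for either estimator,
\[
\Pr\big(g(x)\in\mathcal C_n(x)\text{ for all }x\in\Xo\big)\to1-\alpha.
\]
For any sequences satisfying (\ref{eq:stud}), the error is at most a constant times
\[
a_n:=e_n\sqrt{\log n}+\left(\frac{\log^7n}{nh_x}\right)^{1/8}+(\Delta_n+\Delta_n^*)\log n+\pi_n.
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:band}.
\end{proof}

\begin{rem}
Sunada's bound has a further term $(h_x\log n)^{1/2}$, which is the cost of discarding part of the linear term. It also has the larger $(nh_x)^{-1/8+\upsilon}$, $\upsilon>0$, in place of our second term. It does not display $\pi_n$, the probability that $\Delta_n$ and $\Delta_n^*$ fail to dominate. When $\pi_n$ is at most of the order of his other terms, our bound implies his. Without some such restriction his bound can fail (Appendix \ref{app:ex}). $\blacksquare$
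\end{rem}

\appendix

\section{Proof of Proposition \ref{prop:id}}\label{app:id}

Monotonicity and independence give $V(h(z,s)|z)=F_\eta(s)$, so $U:=V(X|Z)$ equals $F_\eta(\eta)$ almost surely. Hence $(\varepsilon,U)$ is independent of $Z$. Since $\eta=F_\eta^{-1}(U)$ almost surely, the pairs $(X,Z)$ and $(U,Z)$ determine each other. With $e=y-g(x)$ it follows that, almost surely,
\[
F(e+g(X)|X,Z)=\Pr(\varepsilon\le e\,|\,U,Z)=\Pr(\varepsilon\le e\,|\,U).
\]
Because $V_z\ne0$, the pair $(x',v)=(x',V(x'|z'))$ is a $C^1$ coordinate system near $(x,z)$. Because $f>0$, the continuous function $F(e+g(x')|x',z')$ agrees almost everywhere there with a function of $v$ alone. It is therefore constant along the level curve of $V$ through $(x,z)$. Its derivative in the tangent direction $(1,-V_x/V_z)$ is $g'F_y+F_x-(V_x/V_z)F_z$, which must vanish. \qed

\section{Proof of Theorem \ref{thm:point}}\label{app:point}

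From now on $n$ is large, and $c,C$ are positive constants free of $n$. All $O(\cdot)$ bounds are nonrandom and uniform in the evaluation point. The letter $Q$ stands for either $P_n$ or $P_n^*$, and $\hat g^Q$ for the estimator computed from $Q$.

\begin{lem}\label{lem:exp}
Let $|\xi|\le v$ and $P\xi^2\le v$, where $0<v\le n/\log n$. For every $A>0$,
\[
\Pr\Big(|(Q-P)\xi|>2(A+1)\sqrt{v\log n/n}\Big)\le2n^{-A}.
\]
\end{lem}

\begin{proof}
Put $u=\frac12\sqrt{\log n/(nv)}\,(\xi-P\xi)$, so that $|u|\le1$ and $4Pu^2\le\log n/n$. Both $e^{nP_nu}$ and $\E^*e^{nP_n^*u}=(P_ne^u)^n$ are at most $\exp\{nP_n(e^u-1)\}$. Since $\exp(e^u-1)\le1+u+4u^2$ for $|u|\le1$, we get $\E e^{nQu}\le(1+4Pu^2)^n\le n$. Thus $\Pr(nQu>(A+1)\log n)\le n^{-A}$, and the same holds for $-u$.
\end{proof}

\begin{lem}\label{lem:rates}
(i) $Pk^0_t-\theta^0(t)=O(\bar h^m)$ on $T$. (ii) With probability $1-O(n^{-2})$,
\[
\sup_{t\in T}|Qk_t-\theta(t)|\le C\sqrt{R_n}.
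\]
\end{lem}

\begin{proof}
The tail condition on $K$ and the bound on $f_X$ give, for fixed $c>0$ and $x\in\Xt$,
\begin{equation}\label{eq:tail}
\sup_{|s|\ge c}\big\{|K_h(s)|+h|K_h'(s)|\big\}\le Ch^m,\qquad
P|K_{h_x}(X-x)|+h_xP|K_{h_x}'(X-x)|\le C,
\end{equation}
where $K_h'$ is the derivative of $K_h$. The second bound also holds for $Z$, with $h_z$ and $z\in\mathcal Z_\mu$.

Let $k_t$ now denote one coordinate, and $\vartheta$ the member of $\theta^0$ from which it derives. Set $d=h_x$ or $d=h_z$ if the coordinate is a derivative in $x$ or in $z$, and $d=1$ otherwise. Then $Pk_t$ is the integral of $\vartheta(s)$, over the smoothed variables, against a product of kernels of which at most one is differentiated.

Call $s$ near if each smoothed variable is within a small $c$ of its value at $t$. For near $s$, Assumption \ref{as:density}(i) and (iv) make $\vartheta$ bounded and equal to its Taylor polynomial of degree $m-1$ up to $O(|s-t|^m)$. Integrated over all $s$, that polynomial returns the coordinate of $\theta(t)$ exactly. Any function that is $O(|s-t|^m)$ contributes $O(\bar h^m/d)$. This covers the Taylor remainder, the far part of the polynomial, and the far part of $\vartheta$ when $\vartheta=\phi$. For the other four functions the far part is $O(\bar h^m/d)$ by (\ref{eq:tail}), since one kernel factor is in its tail. So the bias is $O(\bar h^m/d)$, which proves (i). By Assumption \ref{as:rate} its square is $O(1/(nh_xd^2))=O(R_n)$.

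The same split gives $P|k_t|\le C/d$. Also, $|k_t|$ is at most $C/d$ divided by the product of the bandwidths in $k_t$. Hence $|k_t|$ and $Pk_t^2$ are at most $Cv_n$, where $v_n=nR_n/\log n=o(n/\log n)$.

Since $Y$ and $X$ have no atoms, $T$ is covered by $O(n^9)$ boxes $I_1\times I_2\times I_3$ whose side lengths, and whose probabilities $P(Y\in I_1)$ and $P(X\in I_2)$, are at most $n^{-3}$. Apart from its indicator, $k_t$ is $Cn^2$-Lipschitz in $t$. So for $t,t'\in T$ in one box,
\[
|k_t-k_{t'}|\le\zeta:=C/n+Cv_n\one\{Y\in I_1\text{ or }X\in I_2\},\qquad P\zeta\le C/n,
\]
and therefore $|(Q-P)k_t|\le|(Q-P)k_{t'}|+|(Q-P)\zeta|+C/n$. Apply Lemma \ref{lem:exp}, with $v=Cv_n$ and $A=11$, to $\zeta$ and to one $k_{t'}$ in each box. A union bound gives (ii).
\end{proof}

The linear term of the estimator is
\[
\ell_x(W)=L_x[k_\cdot(W)],\qquad
L_x[\kappa]=\iint\mu(y,z)\int_0^x\nabla H(\theta(y,u,z))\cdot\kappa(y,u,z)\dd u\dd y\dd z.
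\]

\begin{lem}\label{lem:linear}
(i) With probability $1-O(n^{-2})$, for either estimator,
\[
\sup_{x\in\Xo}\big|\hat g^Q(x)-g(x)-(Q-P)\ell_x\big|\le C(R_n+\bar h^m).
\]
(ii) On $\Xo$ we have $|\ell_x|\le C/h_x$ and $|\ell_x-\ell_{x'}|\le Cn|x-x'|$, and $h_x\operatorname{Var}\ell_x(W)$ converges uniformly to the Lipschitz function $\bar\sigma^2(x)$.
\end{lem}

\begin{proof}
The denominators in (\ref{eq:H}) are $\phi=fF_y$, $f$, $p$ and $pV_z$, all bounded away from zero on $T$. So $H$ has bounded first and second derivatives on a fixed neighborhood of the bounded set $\theta(T)$.

Let $\kappa$ be $k_\cdot(W)$ or $Pk_\cdot-\theta$. In either case its last six coordinates are derivatives of its first five, which we call $\kappa^0$. Integrate those six by parts in $L_x[\kappa]$. Their coefficients are Lipschitz in the variable concerned, because $m\ge2$. The derivatives in $z$ leave no boundary term, as $\mu$ has compact support. The two derivatives in $u$ have coefficients $-\mu/\phi$ and $\mu F/\phi$. Thus
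\begin{equation}\label{eq:parts}
L_x[\kappa]=B_x[\kappa]-B_0[\kappa]+O\Big(\int_T|\kappa^0|\Big),\qquad
B_a[\kappa]=\iint\mu\,\frac{F\kappa^f-\kappa^\Phi}{\phi}\bigg|_{(y,a,z)}\dd y\dd z,
\end{equation}
where $\kappa^f$ and $\kappa^\Phi$ are the coordinates in the positions of $f$ and $\Phi$.

Part (i). Work on the event of Lemma \ref{lem:rates}(ii). By (\ref{eq:H}), $g(0)=0$ and Taylor's theorem,
\[
\hat g^Q_{\mathrm{LS}}(x)-g(x)=L_x[Qk_\cdot-\theta]+O(R_n)=(Q-P)\ell_x+L_x[Pk_\cdot-\theta]+O(R_n).
\]
The middle term is $O(\bar h^m)$ by (\ref{eq:parts}) and Lemma \ref{lem:rates}(i). This settles the LS estimator.

For the LAD estimator put $r(y,z)=\widehat S^Q(y,x,z)-g(x)=O(\sqrt{R_n})$. The error $\hat g^Q_{\mathrm{LAD}}(x)-g(x)$ minimizes $J(q)=\iint\mu\,\varrho(r-q)$. Fix a small $\delta>0$. Both factors of $\varrho(s)$ are Lipschitz and stay away from zero on $|s|\ge\delta$, so $\varrho(r-q)/\varrho(-q)\to1$ uniformly over $|q|\ge\delta$. For those $q$ we get $J(q)\ge\varrho(-q)/2\ge c$, whereas $J(0)\to0$. So minimizers exist, and all lie in $(-\delta,\delta)$. Near zero $\varrho'(s)=4\Lambda'(0)s/b+O(s^2)$, and the first-order condition reads
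\[
q=\iint\mu r+O(R_n+q^2).
\]
For $\delta$ small this forces $q=O(\sqrt{R_n})$, and then $q=\iint\mu r+O(R_n)$. The two estimators therefore differ by $O(R_n)$.

Part (ii). The Lipschitz bound holds because $|k_t|\le Cn$. The function $c_a(Y,z)$ is bounded and Lipschitz in $(a,z)$, uniformly in $Y$. Hence
\[
B_a[k_\cdot(W)]=K_{h_x}(X-a)\int K_{h_z}(Z-z)c_a(Y,z)\dd z=K_{h_x}(X-a)\{c_a(Y,Z)+O(h_z)\}.
\]
Since $\int_T|k_t^0(W)|\dd t\le C$, (\ref{eq:parts}) and (\ref{eq:tail}) give $|\ell_x|\le C/h_x$ and $P|\ell_x|\le C$. They also give, in $L_2(P)$ and uniformly in $x$,
\[
\sqrt{h_x}\,(\ell_x-P\ell_x)=\tau_x-\tau_0+o(1),\qquad \tau_a=\sqrt{h_x}\,K_{h_x}(X-a)c_a(Y,Z).
\]
As $\Xo$ is bounded away from zero, one of the kernels in $\tau_x\tau_0$ is in its tail, so $\tau_x\tau_0=O(h_x^m)$. Finally,
\[
P\tau_a^2=\int K(s)^2\omega(a,a+h_xs)\dd s,\qquad \omega(a,u)=\iint c_a(y,z)^2\phi(y,u,z)\dd y\dd z.
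\]
The part with $|h_xs|\ge c$ is negligible by (\ref{eq:tail}). For $u$ near $\Xt$ the function $\omega$ is Lipschitz in both arguments, by Assumption \ref{as:density}(i) and because $c_a$ vanishes off $\mathcal Z_\mu$. So $P\tau_a^2$ converges uniformly to $\omega(a,a)\int K^2=\sigma^2(a)$, which is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
By Lemma \ref{lem:linear}, $\sqrt{nh_x}\{\hat g(x)-g(x)\}=\sqrt n(P_n-P)(\sqrt{h_x}\,\ell_x)+o_p(1)$. The function $\sqrt{h_x}\,\ell_x$ is bounded by $Ch_x^{-1/2}=o(\sqrt n)$, and its variance tends to $\bar\sigma^2(x)>0$. Lindeberg's central limit theorem applies.
\end{proof}

\section{Proof of Theorem \ref{thm:band}}\label{app:band}

We use Nazarov's inequality (\citealp{Naz03}; \citealp[Lemma A.1]{CCK17a}; for the constant, \citealp[Theorem 1]{CCK17b}). If $G$ is a centered Gaussian vector in $\mathbb R^N$ with $\E G_j^2\ge\underline\sigma^2>0$ for all $j$, then for every $t\in\mathbb R$ and $\delta>0$,
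\begin{equation}\label{eq:nazarov}
\Pr\Big(t<\max_jG_j\le t+\delta\Big)\le\frac{\delta}{\underline\sigma}\big(\sqrt{2\log N}+2\big).
\end{equation}

\begin{lem}\label{lem:lindeberg}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in $\mathbb R^N$ with $2\le N\le n^3$, and let $G\sim\mathcal N(0,\Sigma)$. Suppose that for some $B\ge1$ and all $j,l$,
\[
|\xi_{1j}|\le B,\qquad \tfrac12\le\Sigma_{jj}\le2,\qquad |\E\xi_{1j}\xi_{1l}-\Sigma_{jl}|\le B\sqrt{\log n/n}.
\]
Then the distribution functions of $\max_jn^{-1/2}\sum_i\xi_{ij}$ and $\max_jG_j$ differ everywhere by at most $C(B^2\log^7n/n)^{1/8}$, with $C$ absolute.
\end{lem}

\begin{proof}
Put $\delta=(B^2\log^3n/n)^{1/8}$ and $\beta=\log N/\delta$. The claimed bound is $C\delta\sqrt{\log n}$, so we may assume $\delta\sqrt{\log n}\le1$. Then $\E\xi_{1j}^2\le3$ and $\beta B/\sqrt n\le3/\log^2n$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $t\in\mathbb R$ let
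\[
M(s)=\beta^{-1}\log\sum_je^{\beta s_j},\qquad q(s)=\chi\Big(\frac{M(s)-t}{\delta}\Big),\qquad w_j(s)=\frac{e^{\beta s_j}}{\sum_le^{\beta s_l}}.
\]
Since $0\le M(s)-\max_js_j\le\delta$, we have $\one\{\max_js_j\le t\}\le q(s)\le\one\{\max_js_j\le t+2\delta\}$. The $r$th derivative of $M$ in a direction $v$ is $\beta^{r-1}$ times the $r$th cumulant of the numbers $v_j$ under the weights $w_j(s)$. In particular $\partial_jM=w_j$ and $\partial_{jl}M=\beta(w_j\one\{j=l\}-w_jw_l)$. The chain rule gives
\[
\sum_{j,l}|\partial_{jl}q(s)|\le\frac{C\log n}{\delta^2},\qquad
|\partial_v^3q(s)|\le\frac{C\log^2n}{\delta^3}\sum_jw_j(s)|v_j|^3.
\]
Moreover $w_j(s+v)\le e^{2\beta\|v\|_\infty}w_j(s)$.

Replace the $\xi_i$ in $\E q(n^{-1/2}\sum_i\xi_i)$ one at a time by independent copies of $G$. At each step, expand $q$ to second order about the sum of the other $n-1$ terms, which is independent of the two vectors being exchanged. The first-order terms have mean zero. The means of the second-order terms differ by at most $CBn^{-3/2}\delta^{-2}\log^{3/2}n$. Since the weights sum to one, the mean absolute remainder for $\zeta=\xi_i$ or $\zeta=G$ is at most
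\[
Cn^{-3/2}\delta^{-3}\log^2n\ \max_j\E\big[|\zeta_j|^3e^{2\beta\|\zeta\|_\infty/\sqrt n}\big].
\]
For $\xi_i$ the expectation is at most $CB$. For $G$ it is at most $C$ by the Cauchy--Schwarz inequality, because with $\lambda=4\beta/\sqrt n\le12/\log^2n$ Jensen's inequality gives $\E e^{\lambda\|G\|_\infty}\le(\sum_j\E e^{|G_j|})^\lambda\le C$.

The $n$ steps together change the mean of $q$ by at most $CBn^{-1/2}\delta^{-3}\log^2n=C\delta\sqrt{\log n}$. So each of the two distribution functions at $t$ is at most the other at $t+2\delta$, plus this amount. Now apply (\ref{eq:nazarov}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
The bandwidths are powers of $n$, so $e_n$ and $1/(nh_x)$ vanish at polynomial rates. Under Assumption \ref{as:band} the sequences in (\ref{eq:stud}) can thus be chosen with $a_n\to0$. The band covers exactly when $D_n\le\hat c_n$, so it suffices to show $|\Pr(D_n\le\hat c_n)-(1-\alpha)|\le Ca_n$. In doing so we may assume that $a_n$ is below a small constant.

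\emph{Step 1: a grid.} Take an $n^{-2}$-net of $\Xo$ with $O(n^2)$ points. Let $\psi=(\psi_1,\dots,\psi_N)$ list the functions $\pm\sqrt{h_x}(\ell_x-P\ell_x)/\bar\sigma(x)$ for $x$ in the net, and put
\[
M_n=\max_j\sqrt n\,P_n\psi_j,\qquad M_n^*=\max_j\sqrt n\,(P_n^*-P_n)\psi_j,\qquad \Sigma_{jl}=P\psi_j\psi_l.
\]
By Lemma \ref{lem:linear}(ii) and $\bar\sigma\ge\sigma(0)>0$, we have $|\psi_j|\le Ch_x^{-1/2}$ and $\Sigma_{jj}\to1$ uniformly. Let $\Gamma$ be the distribution function of $\max_jG_j$ for $G\sim\mathcal N(0,\Sigma)$. It is continuous, and $\Gamma(0)=0$.

Apply Lemma \ref{lem:exp}, with $v=C/h_x$ and $A=5$, to all $\psi_j$ and $\psi_j\psi_l$. With probability $1-O(1/n)$, the covariance matrix of $\psi$ under $P_n$ is within $C\sqrt{\log n/(nh_x)}$ of $\Sigma$ in every entry. So Lemma \ref{lem:lindeberg}, with $B=Ch_x^{-1/2}$, applies to the vectors $\psi(W_i)$. On that event it also applies, conditionally, to the vectors $\psi(W_i^*)-P_n\psi$. Therefore
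\begin{equation}\label{eq:gauss}
\sup_t|\Pr(M_n\le t)-\Gamma(t)|\le Ca_n,\qquad \sup_t|P^*(M_n^*\le t)-\Gamma(t)|\le Ca_n.
\end{equation}

\emph{Step 2: the studentized suprema.} Let $\Delta=\Delta_n+\Delta_n^*$. The map $x\mapsto\ell_x/\bar\sigma(x)$ is $Cn$-Lipschitz, so passing from $\Xo$ to the net costs $C\sqrt{nh_x}/n\le Ce_n$. By Lemma \ref{lem:linear}(i) and (\ref{eq:stud}), outside an event of probability $Ca_n$,
\[
(1-\Delta)D_n-Ce_n\le M_n\le(1+\Delta)D_n+Ce_n.
\]
Subtracting the two cases of Lemma \ref{lem:linear}(i) gives $\hat g^*(x)-\hat g(x)=(P_n^*-P_n)\ell_x+O(R_n+\bar h^m)$ outside an event of probability $O(n^{-2})$. By Markov's inequality that event has $P^*$-probability at most $1/n$, except on samples of probability $O(1/n)$. So, except on samples of probability $Ca_n$, the last display holds for $(D_n^*,M_n^*)$ with $P^*$-probability at least $1-Ca_n$.

For $t\ge0$ put $t_\pm=(1\pm\Delta)t\pm Ce_n$. When the display holds, $M_n\le t_-$ implies $D_n\le t$, which implies $M_n\le t_+$. Also $\Gamma(t_+)-\Gamma(t_-)\le Ca_n$. For $t\le10\sqrt{\log n}$ this follows from (\ref{eq:nazarov}), and for larger $t$ from $1-\Gamma(t_-)\le Ne^{-t_-^2/4}\le1/n$. Hence (\ref{eq:gauss}) holds with $D_n$ and $D_n^*$ in place of $M_n$ and $M_n^*$, the second bound on a set $\Omega_n$ of samples with probability at least $1-Ca_n$.

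\emph{Step 3: the critical value.} With this last constant $C$, choose nonrandom $q_\pm$ such that $\Gamma(q_\pm)=1-\alpha\pm2Ca_n$. On $\Omega_n$ we have $P^*(D_n^*\le q_-)<1-\alpha<P^*(D_n^*\le q_+)$, so $q_-\le\hat c_n\le q_+$. Consequently
\[
\Pr(D_n\le q_-)-Ca_n\le\Pr(D_n\le\hat c_n)\le\Pr(D_n\le q_+)+Ca_n,
\]
and both ends are within $4Ca_n$ of $1-\alpha$.
\end{proof}

\section{Two examples}\label{app:ex}

\subsection*{The term $\pi_n$ cannot be omitted}
With $\hat s_n=\hat s_n^*=\bar\sigma$, Theorem \ref{thm:band} makes the coverage error $O(n^{-c})$. Choose a set of samples of probability $1/\log n$ on which $0<\hat c_n<D_n<\infty$, and on that set enlarge $\hat s_n$ until the band covers. Assumption \ref{as:band} still holds, and $\Delta_n=\Delta_n^*=0$ still dominate with probability tending to one. Yet the coverage error is now asymptotic to $1/\log n$, while every term of the bound other than $\pi_n$, in our version or in Sunada's, is $O(n^{-c})$.

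\subsection*{Assumption \ref{as:density}(iv) cannot be omitted from Theorem \ref{thm:point}}
Take $m=10$, $h_y=h_x=n^{-1/20}$, $h_z=n^{-1/8}$, a smooth compactly supported kernel of order $m$, $\Xo=\{1\}$, and $\mu=\mu_1(y)\mu_2(z)$ with $\mu_1,\mu_2\ge0$ and $\mu_2(0)>0$. Let $g=0$, let $Y$ be standard normal and independent of $(X,Z)$, and let
\[
f(x,z)\propto f_0(x,z)+\tau\chi(x)|x|^{-9/8}\exp(-|x|^{1/5}z^2).
\]
Here $f_0$ is the standard bivariate normal density with correlation $1/2$, and $\chi\ge0$ is smooth, equal to one on $(-\infty,-3]$ and to zero on $[-2,\infty)$. This law comes from (\ref{eq:model}) with $\eta=V(X|Z)$.

The substitution $s=|x|^{1/5}$ shows that for $x>-2$ each of $\Psi$ and $p$ is a smooth function minus $c_1|z|^{5/4}$, with the same $c_1>0$. Both are continuously differentiable, and $V_z\ne0$ on $T$ when $\tau>0$ is small. All our assumptions other than \ref{as:density}(iv) hold. So do Sunada's Assumptions 2.4 and 2.5, since $\phi>0$ and $V(x|z)\to0$ as $z\to\infty$.

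The bound on $(P_n-P)k_t$ in the proof of Lemma \ref{lem:rates} remains valid, and $\bar\theta:=Pk_\cdot$ tends to $\theta$ uniformly on $T$. Expand $H$ about $\bar\theta$, whose coordinates we mark with a bar. Since $\bar\Phi=F_Y\bar f$, we have $H(\bar\theta)=0$ and $\hat g_{\mathrm{LS}}(1)=P_n(A_1A_2)+O_p(R_n)$, where
\begin{align*}
A_1(Y)&=\int\mu_1(y)\frac{\one\{Y\le y\}-F_Y(y)}{PK_{h_y}(Y-y)}\dd y,\qquad
\bar r=\frac{\bar f}{\bar\Psi_z-\bar\Psi\bar p_z/\bar p},\\
A_2(X,Z)&=\int\mu_2(z)\int_0^1(\bar r\,\partial_z-\partial_u)\frac{K_{h_x}(X-u)K_{h_z}(Z-z)}{\bar f(u,z)}\dd u\dd z.
\end{align*}
The factor $A_1$ is bounded, centered and independent of $A_2$, with variance bounded away from zero.

Let $X\in[1/3,2/3]$ and $h_z\log n\le Z\le1/\log n$. Then the $\partial_u$ term of $A_2$ integrates to zero. On the support of the kernels, $\bar\Psi_{zz}$ and $\bar p_{zz}$ both equal $-\{5c_1/16+o(1)\}Z^{-3/4}$. As $V<1$, it follows that $\partial_z(\mu_2\bar r)/\bar f=\{a(X)+o(1)\}Z^{-3/4}$ there, for a continuous $a>0$. Integration by parts in $z$ gives $|A_2|\ge cZ^{-3/4}$, and hence
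\[
h_xP(A_1A_2)^2\ge c\,h_x(h_z\log n)^{-1/2}\to\infty.
\]
Since $|A_1A_2|\le C/h_z=o(\sqrt n)$, the standardized average of $A_1A_2$ is asymptotically standard normal. So $\sqrt{nh_x}\,|\hat g_{\mathrm{LS}}(1)-g(1)|\to\infty$ in probability.

\end{document}
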